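# Steiner Points in the Swapping Problem

Claude

*Autonomous unpublished manuscript*

In the swapping problem, a vehicle of unit capacity rearranges typed objects among given vertices, and it may put an object down and fetch it later. Anily and Hassin observed that it can pay to do so at a point that is not a vertex, and they asked whether such points can be characterized in the plane. We show that, in the Euclidean plane, it suffices to use the crossings of segments that join vertices. We then bound what the additional points are worth. In every metric space, forbidding them increases the optimum by a factor of at most $4/3$, and six vertices in the rectilinear plane attain this factor. In the Euclidean plane, we construct instances on which the factor exceeds any number below $4-2\sqrt2\approx1.1716$, and hence exceeds the Gilbert–Pollak constant $2/\sqrt3$. The value $4-2\sqrt2$ is best possible, in every dimension, when the route that uses the additional points drops each object at most once.

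## 1. INTRODUCTION

Let $X$ be a metric space, with distances written $|uv|$, and let $V\subseteq X$ be a set of $n$ *vertices*, one of which is the depot. Vertex $v$ holds an object of type $a_v$ and must end up with one of type $b_v$, where type 0 means no object. Supply equals demand for every type, and at least one object has to move.

A vehicle that holds one object at a time must carry out the rearrangement along a closed walk from the depot. Such a walk, together with the loads on its edges, is a *route*, and an edge traversed without a load is a *deadheading*. Objects of certain specified types may be *dropped*, that is, unloaded on the way and collected later. This is the *swapping problem* of Anily and Hassin [2].

We call a point of $X\setminus V$ at which a drop occurs a *Steiner point*, and we compare three values:

- $OPT$ is the length of a shortest route without Steiner points. By the triangle inequality, we may take this route to be a walk on $V$.
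- $OPT^*$ is the infimum of the lengths of all routes.
- $OPT^*_1$ is the infimum over routes, Steiner points allowed, that drop each object at most once. Clearly, $OPT^*\le OPT^*_1$.

**Example 1.1.** *In the plane with rectilinear distances, let*
$$s=(0,0),\quad t=(1,1),\quad x=(2,0),\quad y=(1,-1),\quad x'=(-1,1),\quad y'=(0,2).$$
*The depot is $s$. Four droppable objects of distinct types must go from $s$ to $t$, from $t$ to $s$, from $x$ to $y$, and from $x'$ to $y'$. Dropping the first at $p=(1,0)$ and the second at $p'=(0,1)$ gives the route $s-p-x-y-p-t-p'-x'-y'-p'-s$, of length 12. We will see that $OPT=16$.*

As in [2], temporary storage is not limited:

**Assumption 1.2.** *While the route is in progress, several objects may lie at the same point.*

Anily and Hassin gave a Euclidean instance in which a Steiner point shortens the route by a factor of $(4+\sqrt2)/(2+2\sqrt2)\approx1.121$ [2, Example 2.3]. They closed their paper by asking whether these points have a description like that of the branch points of a planar Steiner tree. We know of no later answer and of no larger example.

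In Section 2, we answer their question: in the Euclidean plane, some optimal route has all of its Steiner points at crossings of segments between vertices. In Section 3, we prove that $OPT\le\frac43OPT^*$ in every metric space, with equality in Example 1.1. In Section 4, we prove that the supremum of $OPT/OPT_1^*$ in Euclidean space of any dimension at least two is exactly $4-2\sqrt2$. The supremum of $OPT/OPT^*$ in the Euclidean plane therefore lies between $4-2\sqrt2$ and $4/3$. We do not determine it.

The corresponding questions for trees are classical. Hanan [5] confined rectilinear Steiner points to a grid, and Hwang [6] showed that they gain a factor of at most $3/2$. For the Euclidean plane, Gilbert and Pollak [4] conjectured the factor $2/\sqrt3\approx1.1547$ (see [10] for recent work). Fekete and Meijer [3] studied the same ratio for stars.

Work on routing with drops has mostly taken the possible drop locations as given. Anily et al. [1] treated the swapping problem on a tree, and Krumke et al. [9] limited the number of drops. Kerivin et al. [8] recast the preemptive stacker crane problem, in which all types are distinct, as a tree design problem. Our starting point, Lemma 2.2, is a version of their tree representation and of the nesting described in [2, Theorem 2.7].

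## 2. NESTED ROUTES AND CROSSINGS

We follow individual objects rather than types. A route takes each object that it moves from an *origin* in $V$ to a *destination* in $V$. Any other way of taking the same objects to the same destinations produces the same final state.

**Definition 2.1.** *A* move *from $s\in V$ to $t\in V$ is either a deadheading $(s,t)$ or a haul. A* trip *is a sequence of moves that includes a haul, each move starting where the previous one ends.*

*In a* haul, *an object is carried from its origin $s$ to its destination $t$ along points $s=p_0,p_1,\ldots,p_{k+1}=t$ of $X$, where $k\ge0$. At each $p_i$, $1\le i\le k$, the vehicle drops the object, deadheads to a vertex $x_i$, performs a trip $B_i$ from $x_i$ to a vertex $y_i$, deadheads back to $p_i$, and reloads.*

*A* nested route *is a trip from the depot to the depot that produces the required final state, and in which distinct hauls, at all depths, carry distinct objects.*

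**Lemma 2.2.** *Every route can be replaced by a nested route that is no longer, and in which the drops of each object are a subsequence of its original drops.*

*Proof.* Form a directed multigraph with one arc for each deadheading and one arc from origin to destination for each object moved. The edges that carry a given object form a walk from its origin to its destination. Hence, indegree equals outdegree at every node, and each component has an Euler circuit. Every edge of the route belongs to one component.

Let $e$ be the earliest edge of the route that belongs to a component $D$, and let $p$ be its tail. Since $e$ is a deadheading or the first edge to carry its object, $p$ is a node of $D$. If $e$ is the first edge of the route, then $p$ is the depot.

Otherwise, the preceding edge ends at $p$ and belongs to a component $D'$ that was started earlier. As $p$ is not a node of $D'$, that edge carries an object and is not the last edge to carry it. Since $e$ does not carry this object, the object is dropped at $p$. Attach $D$ to this drop.

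The attachments arrange the components in a rooted tree. Traverse each component along an Euler circuit from its point $p$. Carry each object along its original walk, and pause at each drop to traverse the component attached there, if any. Finally, delete the components that move no object (nothing is attached to them), and shortcut the unused drops and all consecutive deadheadings. ■

Each drop of a nested route starts a trip with a haul of its own, so there are at most $n-1$ drops. The four *edges of the drop* at $p_i$ join it to $p_{i-1}$, $p_{i+1}$, $x_i$, and $y_i$.

**Theorem 2.3.** *In the Euclidean plane, there is a nested route of length $OPT^*$ with the following property. At every drop at a Steiner point $p$, the four edges form two straight lines that cross at $p$, and each of these lines contains a vertex on either side of $p$.*

*Proof.* Once consecutive deadheadings are merged, nested routes have only finitely many combinatorial forms. For each form, the length is continuous in the drop points and tends to infinity with them. Thus, a shortest nested route exists, and by Lemma 2.2 its length is $OPT^*$. Choose one with the fewest drops at Steiner points.

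Two successive drops of a haul do not occur at the same Steiner point. Otherwise, their trips could be joined by a direct deadheading and served from a single drop. Hence, a Steiner point $p_i$ differs from its four neighbors $p_{i-1},p_{i+1},x_i,y_i$. It minimizes the sum of the distances to them, so the unit vectors $u_1,\ldots,u_4$ that point to them sum to zero.

In the plane, an unordered pair of unit vectors is determined by its sum, provided that the sum is not zero. Therefore, either $u_1+u_2=u_3+u_4=0$ or $\{u_3,u_4\}=\{-u_1,-u_2\}$. In both cases, the vectors form two opposite pairs.

Suppose that all four vectors are parallel. Then two neighbors lie on each side of $p_i$, and we can slide $p_i$ to the nearest neighbor without changing the length. It reaches either a vertex or an adjacent Steiner point of the same haul. In either case, we obtain a shortest nested route with fewer drops at Steiner points, a contradiction. The two lines are therefore distinct.

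Now leave $p_i$ along any of its edges. We arrive at a vertex or at an adjacent Steiner point of the same haul. In the latter case, another edge of that drop continues in the same direction, and we follow it. The indices of the drops that we pass change monotonically, so we eventually reach a vertex. ■

**Corollary 2.4.** *In the Euclidean plane, $OPT^*$ is the optimum of the finite swapping problem obtained by adding the $O(n^4)$ crossings of segments between vertices as new vertices with $a_v=b_v=0$. These points are rational when the vertices are. Moreover, $OPT^*$ is a sum of distances between vertices of $V$.*

*Proof.* The first two claims follow at once from Theorem 2.3. By its proof, the edges of the drops at Steiner points are partitioned into straight chains between vertices. Every other edge joins two vertices. ■

Planarity is essential.

**Example 2.5.** *Let $s,t,x,y$ be the corners of a regular tetrahedron with unit edges, with depot $s$. Droppable objects of distinct types go from $s$ to $t$, from $t$ to $s$, and from $x$ to $y$. A drop at the center gives a route of length $2+\sqrt6<5$. A route on $V$ with fewer than five edges would be a Hamiltonian cycle, and the first two objects would occupy all of its edges. Thus, $OPT\ge5>OPT^*$, although no two segments between vertices cross.*

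## 3. THE RATIO IN METRIC SPACES

Let $P$ be a move or a trip from $s$ to $t$, and let $L(P)$ be its length, including everything nested in it. We consider two ways of doing its work without Steiner points. All walks in the following definitions are walks on $V$ that begin and end with the vehicle empty and touch only objects of $P$.

- $f(P)$ is the least length of a walk from $s$ to $t$ that takes every object of $P$ to its destination.
- $g(P)$ is the least total length of two walks, one from $s$ to $t$ and one from $t$ to $s$, such that each object of $P$ is taken to its destination by one walk and is not touched by the other.

The two walks of $g(P)$ can be run in either order, so they give a closed walk from either $s$ or $t$. In particular, for a nested route $R$,
$$OPT\le\min\{f(R),g(R)\}.\tag{3.1}$$
Also, $g(P)\le f(P)+|st|$, and both $f$ and $g$ are subadditive when moves are concatenated into a trip.

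**Theorem 3.1.** *In every metric space, $OPT\le\frac43OPT^*$.*

*Proof.* By Lemma 2.2 and (3.1), it suffices to show that $2f(P)+g(P)\le4L(P)$ for every move and trip $P$. We use induction on the nesting. The inequality holds for deadheadings and is preserved by concatenation, so consider a haul $H$. Put
$$\ell=\sum_{i=0}^k|p_ip_{i+1}|,\qquad h_i=|p_ix_i|+|p_iy_i|.$$
Then $L(H)=\ell+\sum_i\big(h_i+L(B_i)\big)$.

Move the $i$th drop to whichever of $x_i,y_i$ is nearer to $p_i$. This lengthens the path of the object by at most $h_i$. Serve $B_i$ by a closed walk from that vertex. We obtain
$$f(H)\le\ell+\sum_i\big(h_i+g(B_i)\big).\tag{3.2}$$
Since $g(B_i)\le f(B_i)+h_i$, we also have
$$f(H)\le\ell+\sum_i\big(2h_i+f(B_i)\big).\tag{3.3}$$
For $g(H)$, carry the object directly from $s$ to $t$. Serve $B_k,\ldots,B_1$ on the way back, using the deadheadings $(t,x_k),(y_k,x_{k-1}),\ldots,(y_1,s)$. This gives
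$$g(H)\le2\ell+\sum_i\big(h_i+f(B_i)\big).\tag{3.4}$$
Adding (3.2)–(3.4) and applying the induction hypothesis to each $B_i$ completes the proof. ■

To bound $OPT$ from below, we use weak duality. We combine potentials, as in network flows, with weighted cuts, as in the "moats" of Jünger and Pulleyblank [7].

Suppose that we are given sets $C_1,\ldots,C_q$, called *clusters*, with weights $m_1,\ldots,m_q\ge0$. Let $T(u,v)$ be the total weight of the clusters that contain exactly one of $u$ and $v$. A real function $\varphi$ is *$\lambda$-admissible* if, for all $u,v$ in its domain,
$$|\varphi(u)-\varphi(v)|+T(u,v)\le\lambda|uv|.\tag{3.5}$$

**Lemma 3.2.** *Suppose that the objects have distinct types and that object $o$ must go from $s_o$ to $t_o$. Suppose that each cluster avoids the depot and contains a vertex with $a_v\ne b_v$. If $\pi$ and all the functions $\varphi_o$ are $\lambda$-admissible on $V$, then*
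$$\lambda\,OPT\ge2\sum_im_i+\sum_o\big(\varphi_o(t_o)-\varphi_o(s_o)\big)+\sum_o\big(\pi(t_o)-\pi(s_o)\big).$$

*Proof.* Consider a route on $V$. An edge $(u,v)$ that carries $o$ satisfies
$$\lambda|uv|\ge T(u,v)+\varphi_o(v)-\varphi_o(u),$$
and a deadheading $(u,v)$ satisfies
$$\lambda|uv|\ge T(u,v)+\pi(u)-\pi(v).$$
Add these inequalities. The route enters and leaves every cluster, which gives the first sum. The terms in $\varphi_o$ telescope, which gives the second. Since the route is closed, the total decrease of $\pi$ along deadheadings equals its total increase along loaded edges, which is the third sum. ■

**Theorem 3.3.** *In Example 1.1, $OPT=16$ and $OPT^*=12$. Thus, the bound $4/3$ is attained in the rectilinear plane.*

*Proof.* The distance between a vertex of $\{x,y\}$ and a vertex of $\{x',y'\}$ is 4, and all other distances between vertices are 2. Take these two sets as clusters of weight 1.

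Let $\varphi$ be $-1$ at $s$, $1$ at $t$, and 0 elsewhere. Let $\pi$ be $-1$ at $x,x'$, $1$ at $y,y'$, and 0 at $s,t$. Both functions are 1-admissible. Assign $\varphi,-\varphi,\pi,\pi$ to the four objects, in the order in which they were listed. Lemma 3.2 gives $OPT\ge4+8+4=16$. Since $OPT^*\le12$, Theorem 3.1 forces equality in both bounds. ■

## 4. THE RATIO IN EUCLIDEAN SPACE

We begin with the upper bound, whose case of equality suggests the construction.

**Theorem 4.1.** *In Euclidean space of any dimension, $OPT\le(4-2\sqrt2)\,OPT_1^*$.*

*Proof.* Let $\mu=3-2\sqrt2$, so that $1+\mu=4-2\sqrt2=\sqrt2(1-\mu)$. Put $\Phi=(1-\mu)f+\mu g$. By Lemma 2.2 and (3.1), it suffices to prove $\Phi\le(1+\mu)L$ for moves and trips in which every haul has at most one drop. The inequality holds for moves without drops and is preserved by concatenation.

Let $H$ be a haul from $s$ to $t$ with one drop, at $p$, where a trip $B$ from $x$ to $y$ is performed. For $z\in\{s,t,x,y\}$, write $S_z=|zs|+|zt|+|zx|+|zy|$. Then
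$$
\begin{aligned}
f(H)&\le\tfrac12\big(|sx|+|xt|+|sy|+|yt|\big)+g(B),\\
f(H)&\le S_z+f(B),\\
g(H)&\le|st|+|tx|+|ys|+f(B).
\end{aligned}
$$
The first line averages the costs of dropping at $x$ and at $y$ and serving $B$ by a closed walk. The second replaces $p$ by $z$. The third serves $B$ on the way back.

Combining the three lines with weights $\mu$, $1-2\mu$, and $\mu$ gives $\Phi(H)\le Q+\Phi(B)$, where
$$Q=\tfrac\mu2\big(|sx|+|xt|+|sy|+|yt|\big)+(1-2\mu)S_z+\mu\big(|st|+|tx|+|ys|\big).$$
By induction, it remains to choose $z$ so that
$$Q\le(1+\mu)\big(|ps|+|pt|+|px|+|py|\big).\tag{4.1}$$

We may assume that $p$ minimizes the right-hand side. Let $z$ be the nearest of the four points to $p$, and let $r=|pz|$. As in the analysis of stars [3], we reduce to points on a sphere. For each of the three points other than $z$, the distances in $Q$ that involve it have total weight at most $1+\mu$. Moving that point straight toward $p$ therefore decreases $Q$ by no more than it decreases the right-hand side of (4.1). Hence, it suffices to prove (4.1) when all four points are at distance $r$ from $p$.

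The case $r=0$ is trivial. If $r>0$, take $p$ as the origin. The optimality of $p$ gives $s+t+x+y=0$, since the directions from $p$ have not changed. It follows that
$$|st|=|xy|=:\alpha,\qquad|sx|=|ty|=:\beta,\qquad|sy|=|tx|=:\gamma,$$
and that $\alpha^2+\beta^2+\gamma^2=6r^2-2\langle s,t+x+y\rangle=8r^2$. By the Cauchy–Schwarz inequality,
$$Q=(1-\mu)(\alpha+\beta)+(1+\mu)\gamma=(1+\mu)\Big(\frac{\alpha+\beta}{\sqrt2}+\gamma\Big)\le(1+\mu)\,4r.\quad■$$

Equality in the last step holds when $s,t,y,x$ are the corners of a square. Squares of similar size placed side by side would give a route on $V$ shortcuts from one to another. We therefore fill a segment with squares of very different sizes, keeping those of equal size well apart. We then place an arch on each square, fill the arches in the same way, and repeat. Throughout, $\kappa=\sqrt2-1$.

A *layout* is a finite family of directed polygonal curves, each divided into segments called *pieces*. A piece is either *raw* or *finished*. Let $K$ consist of all points of the raw pieces and the endpoints of all pieces. When we speak of points on a curve, we mean those that it contributes to $K$. The initial layout has one curve, consisting of one raw piece of length 1. Other layouts are obtained from it by the following operation.

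**Construction 4.2** (refining a raw piece $W$).

4.2.1. *Divide the middle third of $W$ into $N$ equal* cells, *and denote their length by $20\delta$. In each cell, use coordinates with the origin at its center, unit $\delta$, and first axis directed along $W$. Put*
$$s=(-1,0),\quad t=(1,0),\quad x=(-1,2),\quad y=(1,2).$$

4.2.2. *In each cell, make $st$ a finished piece, called a* base. *The remaining parts of $W$ become raw pieces.*

4.2.3. *In each cell, add a new curve from $x$ to $y$. It is either a* leaf, *consisting of the finished piece $xy$, or an* arch, *consisting of three raw pieces with corners at $(-1,2+\sqrt2)$ and $(1,2+\sqrt2)$.*

The bases take up $1/30$ of $W$. An arch has length $(2+2\sqrt2)\delta$, which is $1/\kappa$ times the length of its base.

We maintain two properties. Distinct curves share no point of $K$, and the interior of a raw piece meets no other raw piece and no endpoint. Thus, the middle third of $W$ is at positive distance from $K\setminus W$, and a refinement preserves both properties when $N$ is large.

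Each curve other than the initial one defines a cluster. It consists of the points on that curve and on all curves descended from it by refinements. Its weight is $\sqrt2\,\delta$, where $\delta$ is the unit used when the curve was created.

**Definition 4.3.** *For $\lambda\ge1$, a layout is* $\lambda$-certified *if there are $\lambda$-admissible functions on $K$, namely $\pi$ and one function $\varphi_e$ for each finished piece $e$, with the following properties:*

*(i) $\pi$ increases at rate $\kappa$ along every raw piece. From the first point of a curve to its last, $\pi$ increases by $\kappa$ for the initial curve, and by the length of the base for every other curve.*

*(ii) From the first point of $e$ to its last, $\varphi_e$ increases by the length of $e$. On every raw piece, $\varphi_e$ is $\frac14$-Lipschitz.*

The initial layout is 1-certified by a linear function $\pi$.

**Lemma 4.4.** *Suppose that a layout is $\lambda$-certified, and let $\lambda'>\lambda$. If a raw piece $W$ is refined with $N$ sufficiently large, then the resulting layout is $\lambda'$-certified.*

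*Proof.* On each new curve, let $\psi$ increase linearly in arc length from $-1$ at $x$ to $1$ at $y$. In cell coordinates, its slope on an arch is $\kappa$. Extend the old functions to the new curve of a cell with center $c$ by setting
$$\pi=\pi(c)+\delta\psi,\qquad\varphi_e=\varphi_e(c).$$

We also need functions for the new finished pieces. Let $w(\xi)$ be the odd function on $|\xi|\ge1$ that equals 1 on $[1,3]$, decreases linearly to 0 on $[3,7]$, and vanishes beyond 7. In the coordinates of a given cell, define the following:

- The function of its base equals $\delta w(\xi)$ at $(\xi,0)\in W$, equals $\delta\kappa\psi$ on its new curve, and vanishes elsewhere.
- If its new curve is a leaf, the function of the leaf equals $\delta\kappa w(\xi)$ at $(\xi,0)\in W$, equals $\delta\psi$ on the leaf, and vanishes elsewhere.

Properties (i) and (ii) hold, since $\kappa^2<\frac14$. It remains to verify (3.5) for every function and every pair $u,v$.

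First, suppose that $v$ is an old point outside $W$. Each of our functions $\varphi'$ comes from an old $\lambda$-admissible function $\varphi$, where we take $\varphi=0$ for the functions of the new pieces. If $u$ is neither in the middle third of $W$ nor on a new curve, then the left-hand side of (3.5) is the same as it was for $\varphi$.

Otherwise, let $\bar u$ be $u$ itself if $u\in W$, and the center of its cell if $u$ is on a new curve. Then
$$|u\bar u|\le4\delta,\qquad|\varphi'(u)-\varphi(\bar u)|\le\delta,\qquad T(u,v)\le T(\bar u,v)+\sqrt2\,\delta.$$
The left-hand side of (3.5) is therefore at most $\lambda|uv|+(4\lambda+3)\delta$. For these pairs, $|uv|$ is bounded away from zero as $\delta\to0$. Hence, (3.5) holds with $\lambda'$ when $N$ is large.

In the remaining pairs, each point lies on $W$ or on a new curve, so no old cluster separates them. We prove (3.5) for these pairs with factor 1. From now on, lengths, weights, and function values are measured in units of $\delta$.

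*Case 1: both points are on $W$, or both are on the same new curve.* Here $T(u,v)=0$. All the functions are 1-Lipschitz on what remains of $W$. The function $\psi$ is also 1-Lipschitz. This is clear on a leaf. For points on the same side or on adjacent sides of an arch, it follows from $\kappa\sqrt2<1$. Points on opposite sides are at distance at least 2.

*Case 2: the points are on different new curves.* Let $D\ge20$ be the distance between the centers of their cells. The left-hand side of (3.5) is at most $\kappa D+2+2\sqrt2\le D-2\le|uv|$.

*Case 3: $u=(u_1,u_2)$ is on a new curve, and $v=(\xi,0)\in W$ in the coordinates of that curve's cell.* By symmetry, assume that $\xi\ge1$. We have $T(u,v)=\sqrt2$ and, since $u_1\le1$ and $u_2\ge2$,
$$|uv|\ge\sqrt{4+(\xi-1)^2}.\tag{4.2}$$
We check each kind of function in turn.

(a) For an old $\varphi_e$, the two values differ by at most $\xi/4$. By (4.2) and the Cauchy–Schwarz inequality,
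$$\xi/4+\sqrt2\le\tfrac14(\xi-1)+\tfrac78\cdot2\le|uv|.$$

(b) A new function of another cell vanishes at $u$. It also vanishes at $v$ unless $\xi\ge13$, and its absolute value is at most 1. Thus, (4.2) suffices.

(c) For a new function of this cell, suppose first that $\xi\ge3$. The two values differ by at most $1+\kappa=\sqrt2$, and $|uv|\ge2\sqrt2$, as required.

Now let $1\le\xi\le3$. The values differ by $1-\kappa\psi(u)$ or by $|\kappa-\psi(u)|$. The second quantity is at most the first, because $|\psi|\le1$. Since $|uv|\ge|ut|$, it suffices to show that
$$\sqrt2+1-\kappa\psi(u)\le|ut|.$$
The left-hand side is at most $2\sqrt2$. This settles the point $x$ and the left side and top of an arch, where $|ut|\ge2\sqrt2$. Every remaining point has the form $u=(1,2+z)$ with $z\ge0$ and $\psi(u)=1-\kappa z$. There, the inequality reads $2+\kappa^2z\le2+z$.

(d) For $\pi$, we need $|\kappa\xi-\psi(u)|+\sqrt2\le|uv|$. In one direction,
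$$\psi(u)-\kappa\xi+\sqrt2\le1-\kappa+\sqrt2=2\le|uv|.$$
For the other direction, we show that
$$\kappa\xi-\psi(u)+\sqrt2\le(\xi-u_1+u_2)/\sqrt2,$$
whose right-hand side is at most $|uv|$. Since $\kappa<1/\sqrt2$, it is enough to take $\xi=1$. Both sides are linear along each piece, so only the following points need to be checked:

| $u$ | $\psi(u)$ | left-hand side | right-hand side |
|---|---|---|---|
| $(-1,2)$ | $-1$ | $2\sqrt2$ | $2\sqrt2$ |
| $(-1,2+\sqrt2)$ | $-\kappa$ | $3\sqrt2-2$ | $2\sqrt2+1$ |
| $(1,2+\sqrt2)$ | $\kappa$ | $\sqrt2$ | $\sqrt2+1$ |
| $(1,2)$ | $1$ | $2\sqrt2-2$ | $\sqrt2$ |

The inequality holds in each row. ■

**Theorem 4.5.** *For every $\rho<4-2\sqrt2$, there is an instance in the Euclidean plane, with all objects droppable and of distinct types, such that $OPT>\rho\,OPT_1^*$ and $OPT>\rho\,OPT^*$.*

*Proof.* Fix $\varepsilon>0$ and positive integers $J$ and $r$, and put $\eta=(29/30)^r$. The initial curve has level 0. A curve created by refining a piece on a curve of level $j$ has level $j+1$.

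For $j=0,\ldots,J$ in turn, perform $r$ rounds. In each round, refine, one after another, all the raw pieces that lie on curves of level $j$ at the start of the round. Use arches if $j<J$ and leaves if $j=J$. By Lemma 4.4, the $i$th refinement can be chosen to increase $\lambda$ by only $\varepsilon2^{-i}$. The final layout is therefore $(1+\varepsilon)$-certified.

Let $V$ be the set of endpoints of its pieces, with the depot at the start of the initial curve. For each piece, raw or finished, introduce a droppable object of a new type that must go from the first point of the piece to the last. Each vertex is the origin of at most one object and the destination of at most one, so this is an instance of the swapping problem.

Let $\sigma_j$ be the total length of the bases on curves of level $j$, and let $\sigma=\sum_{j=0}^J\sigma_j$. These bases make up a fraction $1-\eta$ of those curves. Hence,
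$$\sigma_0=1-\eta,\qquad\sigma_{j+1}=(1-\eta)\sigma_j/\kappa\quad(0\le j<J).$$
The leaves have total length $\sigma_J$, and the remaining raw pieces have total length $\eta\sigma/(1-\eta)$.

Apply Lemma 3.2, using the zero function for the objects of raw pieces. A base of length $2\delta$ corresponds to a cluster of weight $\sqrt2\,\delta$, so the clusters contribute $\sqrt2\,\sigma$. The functions $\varphi_e$ contribute $\sigma+\sigma_J$. The increments of $\pi$ telescope along each curve and contribute $\sigma+\kappa$. Therefore,
$$(1+\varepsilon)\,OPT\ge(2+\sqrt2)\sigma+\sigma_J.\tag{4.3}$$

To obtain a route with Steiner points, follow the initial curve and carry the object of each piece in turn. At a base $st$, carry its object to the center of the square $styx$ and drop it there. Deadhead to $x$, follow the curve from $x$ to $y$ by the same rule, return to the center, and deliver the object to $t$. At the end of the initial curve, deadhead to the depot. No object is dropped twice, so
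$$OPT^*\le OPT_1^*\le2\sqrt2\,\sigma+\sigma_J+\frac{\eta\sigma}{1-\eta}+1.\tag{4.4}$$

As $r\to\infty$, we have $\eta\to0$ and $\sigma_j\to\kappa^{-j}$. If we then let $J\to\infty$, we have $\sigma_J\to\infty$ and $\sigma/\sigma_J\to1/(1-\kappa)=1+1/\sqrt2$. The ratio of the right-hand sides of (4.3) and (4.4) thus tends to
$$\frac{(2+\sqrt2)(1+1/\sqrt2)+1}{2\sqrt2\,(1+1/\sqrt2)+1}=\frac{4+2\sqrt2}{3+2\sqrt2}=4-2\sqrt2.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ■

**Corollary 4.6.** *In Euclidean space of any dimension at least two,*
$$\sup\frac{OPT}{OPT_1^*}=4-2\sqrt2\qquad\text{and}\qquad4-2\sqrt2\le\sup\frac{OPT}{OPT^*}\le\frac43.$$

*Proof.* Combine Theorems 3.1, 4.1, and 4.5. ■

## 5. FINAL REMARKS

The two approximation algorithms of [2] never visit a vertex with $a_v=b_v=0$, other than the depot. Section 3 gives the exact cost of this choice. Deleting all such vertices increases the optimum by a factor of at most $4/3$. Conversely, Example 1.1, with $p$ and $p'$ added as vertices, shows that no algorithm that ignores them has a guarantee below $4/3$, whatever its running time. Vertices with $a_v=b_v\ne0$ belong to $V$ throughout this paper, and our bounds do not concern their removal.

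The main question left open is the Euclidean ratio for routes that drop an object repeatedly. The proof of Theorem 4.1 replaces a Steiner point by its nearest neighbor in the route. With repeated drops, that neighbor may itself be a Steiner point, and the argument does not apply. We conjecture that the supremum of $OPT/OPT^*$ in the plane is nevertheless $4-2\sqrt2$. By Theorem 2.3, it would be enough to prove this for routes whose Steiner points are crossings of segments between vertices.
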